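\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\setlist[enumerate]{label={\upshape(\roman*)},itemsep=2pt}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\,\mathrm d}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title[Uniqueness beyond Spectral Radius One]{The Probability of a Unique Equilibrium in Interactive Networks beyond Spectral Radius One}
\author{Claude}
\date{Autonomous unpublished manuscript}

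\begin{document}

\begin{abstract}
This paper measures how much of the almost sure uniqueness theorem of \citet{yeh} for the network $x=f(xW+\e)$ survives beyond spectral radius one. The interaction functions are increasing, non-expansive and bounded, and the $n$ shocks are independent and absolutely continuous. For non-negative $W$ with spectral radius at most $1+\delta$, we find the exact infimum of the probability of uniqueness, for every $n$ and every such shock distribution. For identically distributed uniform shocks it is $(1-a)^n$ when $a\le1$, where $a$ is $\delta$ times the ratio of the range of the states to the range of the shocks. For signed $W$, we replace the spectral radius by the largest real eigenvalue of a principal submatrix. Under the same uniform shocks, the supremum of the expected number of equilibria is then $(1+2a)^n$. We construct signed networks with multiple equilibria at \emph{every} shock in the support when $(1+2a)^{n-1}>3$, and show that none exists when $(1+2a)^n<3$.

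\medskip\noindent
\textit{Keywords:} Network, Equilibrium, Multiplicity, Spectral Radius, Isolation Lemma
\end{abstract}

\maketitle

\section{Introduction}

Production networks, network games and interbank clearing share one equation, $x=f(xW+\e)$, in which each agent responds to a weighted sum of the states in the economy and to a shock \citep{aot}. When it has several solutions, fundamentals no longer determine the outcome. In a credit network, for instance, default probabilities become indeterminate \citep{rbs}.

\citet{yeh} shows that the equilibrium is almost surely unique if the interaction functions are increasing, non-expansive and bounded, the shock vector has a density, and $W$ is non-negative with spectral radius one. The last condition is fragile. An arbitrarily small bankruptcy cost in a closed interbank system raises the effective spectral radius to $1+\delta$, and the theorem no longer applies. We therefore ask how likely uniqueness is at spectral radius $1+\delta$ in the worst network of $n$ agents.

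Our first result answers this exactly for independent shocks with densities. Suppose that the state of agent $i$ ranges over an interval of length $u_i$. Let $q_i(t)$ be the largest probability that $\e_i$ assigns to a set of Lebesgue measure $t$. Then every non-negative network of this kind satisfies
\[
\P(\text{the equilibrium is unique})\ \ge\ \prod_{i=1}^n\bigl(1-q_i(\delta u_i)\bigr),
\]
and the right side cannot be increased for any $n$, $\delta$ or shock distribution. The bound is approached by agents who do not interact at all. Thus no arrangement of non-negative links creates more risk of multiplicity than $n$ separate feedback loops. The same bound holds for symmetric $W$ of any sign pattern with largest eigenvalue at most $1+\delta$.

Our second result is an example showing that general signed networks behave very differently. For them we measure $1+\delta$ by the largest real eigenvalue of a principal submatrix. Let the states and the shocks have unit range. A non-negative or symmetric network needs $\delta\ge1$ to have multiple equilibria at every shock. We construct a signed network that does so with $\delta\sim(\log3)/(2n)$. The constant $(\log 3)/2$ is optimal, as we deduce from a sharp bound on the expected number of equilibria. A second example shows that, when the shocks have a sufficiently small range, one negative weight already destroys the product bound, even if the spectral radius of $|W|$ is at most $1+\delta$.

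These results locate the end of uniqueness in large networks. Let the states have unit range, let the shocks be i.i.d.\ with a density of essential supremum $b<\infty$, and let $nb\delta\to c$. The worst-case probability of multiplicity tends to $1-e^{-c}$ among non-negative networks, and to $\min\{1,(e^{2c}-1)/2\}$ among signed networks. So Yeh's conclusion persists asymptotically, uniformly over networks, if and only if $\delta=o(1/n)$.

\subsubsection*{Related Literature}
The closest results concern spectral radius at most one. \citet{aot} prove generic uniqueness for stochastic matrices, and \citet{yeh} extends it to heterogeneous interaction functions and all non-negative matrices of spectral radius one. \citet{mcf} characterize the exceptional shocks for truncated linear responses. \citet{aw} study large sparse networks with substochastic weights. Uniqueness at every shock follows from eigenvalue or $P$-matrix conditions \citep{bkd,nl,po}. Heterogeneity is known to restore uniqueness under complementarities in large populations and under incomplete information \citep{hvw,ms}. We know of no earlier sharp bound, uniform over finite networks, on the probability of uniqueness above the spectral threshold.

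Several ideas come from elsewhere. The product bound is an analogue, for equilibria, of the isolation lemma for minimizers of \citet{mvv}, in the form proved by \citet{tashma}; see also \citet{fh}. Ta-Shma shifts the weights in favor of a minimizer and counts by an injection, and we follow this plan. A directed network has no objective to minimize, so we use a nested fixed point instead, suggested by equilibrium selection in global games \citep{fmp}. The symmetric case is in the spirit of the lemma of \citet{bang}. The comparison of Jacobians follows the Alexandrov--Bakelman--Pucci method \citep{cc}. Counting equilibria by the area formula is the Kac--Rice method, usually applied to random interactions \citep{bfk}, and the parity argument is that of \citet{dierker}. Our first signed example is modeled on a cascade of all-pass filters.

\subsubsection*{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:unique} gives the lower bound on the probability of uniqueness. Section~\ref{sec:signed} treats signed networks, and Section~\ref{sec:large} treats large networks. The proofs are in the Appendix.

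\section{General Model}\label{sec:model}

\subsection*{Notation and Preliminary}
Vectors are rows, and $N=\{1,\dots,n\}$. Inequalities and absolute values are entrywise, and ``increasing'' means non-decreasing. For scalar functions $f_i$ we write $f(z)=(f_i(z_i))_{i\in N}$. The symbol $\circ$ is the entrywise product, $\|\cdot\|$ is the Euclidean norm, and $\lambda$ is Lebesgue measure. The spectral radius of $W$ is $r(W)$, and $W_S$ is the principal submatrix on $S\subset N$. Define
\[
\rho(W)=\max\bigl(\{0\}\cup\{t\in\R: t\text{ is an eigenvalue of some }W_S\}\bigr).
\]
If $W\ge0$, then $\rho(W)=r(W)$ by the Perron--Frobenius theorem. If $W$ is symmetric, then $\rho(W)$ is the positive part of its largest eigenvalue. In all cases $\rho(W)\le r(|W|)$.

\subsection{Model}
A \emph{network} is a pair $(f,W)$ of interaction functions $f_i\colon\R\to\R$ and a sensitivity matrix $W=(w_{ij})\in\R^{n\times n}$. As in \citet{yeh}, diagonal entries are allowed. Fix $\delta>0$ and positive numbers $u=(u_i)$.

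\begin{assumption}[Network]\label{as:net}
The pair $(f,W)$ satisfies
\begin{enumerate}
\item each $f_i$ is increasing and non-expansive (that is, $1$-Lipschitz), with $\sup f_i-\inf f_i\le u_i$, and
\item $\rho(W)\le1+\delta$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Shocks]\label{as:shock}
The shocks $\e_1,\dots,\e_n$ are independent and have densities $\varphi_1,\dots,\varphi_n$.
\end{assumption}

The \emph{modulus of absolute continuity} of $\e_i$ is
\[
q_i(t)=\sup\{\P(\e_i\in E): E\text{ Borel},\ \lambda(E)\le t\}.
\]
It is increasing and subadditive with $q_i(0+)=0$, so it is continuous. It equals $\min\{1,t/L\}$ for a uniform shock on an interval of length $L$, and $\P(|\e_i|\le t/2)$ for a centered normal shock.

\subsection{Equilibrium}
An \emph{equilibrium} at the shock $\e$ is a solution of $x=f(xW+\e)$. Let $\nu(\e)$ be the number of equilibria. Brouwer's theorem gives $\nu\ge1$. Each set $\{\nu\ge k\}$ is $\sigma$-compact, so $\nu$ is Borel. Define
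\[
F(z)=z-f(z)W.
\]
The maps $x\mapsto xW+\e$ and $z\mapsto f(z)$ are inverse bijections between the equilibria at $\e$ and $F^{-1}(\e)$. Hence $\nu(\e)=\#F^{-1}(\e)$.

\section{Probability of Uniqueness}\label{sec:unique}

This section treats networks that are non-negative or symmetric. We first compute what happens without interaction.

\begin{example}[Isolated agents]\label{ex:iso}
Let $W=(1+\delta)I$, so that agent $i$ solves her own equation $F_i(z)=z-(1+\delta)f_i(z)=\e_i$. Take open intervals $I_1,\dots,I_k$ of total length at most $\delta u_i$, which are either disjoint and listed from left to right, or all equal. Let $F_i$ be the following continuous function. It is the identity until it reaches the top of $I_1$, falls with slope $-\delta$ to the bottom of $I_1$, rises with slope $1$ to the top of $I_2$, and so on. After the last descent it keeps slope $1$.

Then $f_i(z)=(z-F_i(z))/(1+\delta)$ has slopes $0$ and $1$, and its total increase is $\sum_l\lambda(I_l)/\delta\le u_i$. A shock that lies in $j$ of the intervals has at least $2j+1$ preimages under $F_i$. Finite unions of intervals approximate every Borel set of finite measure. So the probability that agent $i$ has several equilibrium states can be brought arbitrarily close to $q_i(\delta u_i)$. These events are independent across agents. \qed
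\end{example}

The main result of this section is that Example~\ref{ex:iso} is the worst case.

\begin{proposition}\label{pr:unique}
Suppose that Assumptions~\ref{as:net} and~\ref{as:shock} hold, and that $W$ is non-negative or symmetric. Then
\begin{equation}\label{eq:main}
\P(\nu=1)\ \ge\ \prod_{i\in N}\bigl(1-q_i(\delta u_i)\bigr).
\end{equation}
For every $\delta$, $u$ and $(\varphi_i)$, the right side is the infimum of the left side over either class of networks.
\end{proposition}

Taking normal shocks and letting $\delta\downarrow0$, we find that $\{\nu>1\}$ is Lebesgue null when $W\ge0$ and $r(W)\le1$. This is the theorem of \citet{yeh}.

The proof lets the shocks respond to the states. Suppose that agent $i$ receives the shock $g_i(y_i)$, which rises at rate at least $\delta$ with her own state. This artificial economy has more feedback than the original one and may have many equilibria. We show that one of them becomes the \emph{only} equilibrium of the original economy when its shocks are frozen.

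\begin{lemma}\label{lm:select}
Let $f_i\colon\R\to[0,u_i]$ be increasing and non-expansive for all $i$. Let $W$ be non-negative or symmetric, with $\rho(W)<1+\delta$. Let each $g_i$ be continuously differentiable near $[0,u_i]$, with $g_i'\ge\delta$. Then there is $y\in[0,u]$ such that
\begin{enumerate}
\item $y$ is the only equilibrium at the shock $g(y)$, and
\item if $f$ is differentiable at $z=yW+g(y)$, then $D=\diag f'(z)$ and $\Lambda=\diag g'(y)$ satisfy
\[
0\le\det\bigl(I-D(W+\Lambda)\bigr)\le\det(I-DW).
\]
\end{enumerate}
\end{lemma}

Part (i) produces a shock with a unique equilibrium from each $g$. Part (ii) ensures that no volume is lost as $g$ runs through an $n$-parameter family.

As an application, consider the clearing equation with bankruptcy cost $\alpha>0$ of \citet{gy},
\begin{equation}\label{eq:gy}
x_j=\min\Bigl\{\max\Bigl\{(1+\alpha)\Bigl(\sum_i x_i\pi_{ij}+\e_j\Bigr)-\alpha\bar p_j,\,0\Bigr\},\,\bar p_j\Bigr\}.
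\end{equation}
Here $\bar p_j>0$ is the liability of bank $j$, and $\Pi=(\pi_{ij})$ is the relative liability matrix. The contraction criterion of \citet{yeh} requires $(1+\alpha)r(\Pi)<1$, which fails whenever $\Pi$ is stochastic. Proposition~\ref{pr:unique}, with $W=(1+\alpha)\Pi$, $\delta=\alpha$ and shocks $(1+\alpha)\e$, gives the following.

\begin{corollary}
If $\Pi$ is row substochastic and Assumption~\ref{as:shock} holds, then \eqref{eq:gy} has a unique solution with probability at least $\prod_j\bigl(1-q_j(\alpha\bar p_j/(1+\alpha))\bigr)$.
\end{corollary}

\section{Signed Networks and Tightness}\label{sec:signed}

In this section $W$ is neither assumed non-negative nor symmetric. We bound the number of equilibria, and then construct networks for which \eqref{eq:main} fails completely.

\subsection{Number of Equilibria}

\begin{proposition}\label{pr:count}
Suppose that Assumptions~\ref{as:net} and~\ref{as:shock} hold and that $b_i=\operatorname{ess\,sup}\varphi_i$ is finite for all $i$. Put $a_i=\delta u_ib_i$. Then
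\[
\E\nu\le\prod_{i\in N}(1+2a_i)
\qquad\text{and}\qquad
\P(\nu>1)\le\frac12\Bigl(\prod_{i\in N}(1+2a_i)-1\Bigr).
\]
The first bound is the supremum of $\E\nu$, even over non-negative networks.
\end{proposition}

\subsection{Multiplicity at Every Shock}
The second bound in Proposition~\ref{pr:count} comes from the first through a Markov-type inequality. To approach it, a network must have nearly the largest possible number of equilibria on average, but rarely more than three. Isolated agents do not achieve this, because their multiplicities occur independently and overlap. A signed network can arrange them side by side.

\begin{proposition}\label{pr:sure}
Let $n\ge2$, $u_i=\bar u$ for all $i$, $Q=[-L/2,L/2]^n$ and $a=\delta\bar u/L$. Consider the networks that satisfy Assumption~\ref{as:net}.
\begin{enumerate}
\item If $(1+2a)^{n-1}>3$, one of them has at least three equilibria at every $\e\in Q$. If $(1+2a)^n<3$, none of them has multiple equilibria at every $\e\in Q$.
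\item If $\e$ is uniform on $Q$, then
\[
\min\Bigl\{1,\frac{(1+2a)^{n-1}-1}{2}\Bigr\}\le\sup_{(f,W)}\P(\nu>1)\le\min\Bigl\{1,\frac{(1+2a)^{n}-1}{2}\Bigr\}.
\]
\end{enumerate}
\end{proposition}

By Proposition~\ref{pr:unique}, a non-negative or symmetric network with multiple equilibria throughout $Q$ must have $a\ge1$. For signed networks the threshold is asymptotic to $(\log3)/(2n)$.

In the construction, $W-(1+\delta)I$ is a rescaled skew-symmetric matrix. A signal passes through $n-1$ agents, and each multiplies it by nearly $-(1+2a)$. The last agent folds the signal along a zigzag and sends it back. When the total gain exceeds three, the folds cover every shock.

\subsection{One Negative Weight}
The construction just described does not control $r(|W|)$, the quantity that \citet{yeh} uses for signed matrices. When the shocks have a small range, a bound on $r(|W|)$ does not rescue \eqref{eq:main} either.

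\begin{proposition}\label{pr:one}
Let $0<a<1$ and $(1+a)^{n-1}>8$. For every sufficiently small $L>0$, there is a network that satisfies Assumption~\ref{as:net} with $u_i=1$ and $\delta=aL$, has $r(|W|)\le1+\delta$ and exactly one negative weight, and has at least three equilibria at every $\e\in[-L/2,L/2]^n$.
\end{proposition}

Under uniform shocks on this cube, reversing the sign of that weight raises the probability of uniqueness from zero to at least $(1-a)^n$.

\section{Large Networks}\label{sec:large}

The gap of one agent in Proposition~\ref{pr:sure} disappears in the limit, and the limit depends on the shock density only through its essential supremum.

\begin{proposition}\label{pr:large}
Let the shocks be i.i.d.\ with a fixed density of essential supremum $b<\infty$, and let $u_i=\bar u$. Let $\delta=\delta_n>0$ satisfy $n\delta_n\bar ub\to c\in[0,\infty]$. Then, under Assumption~\ref{as:net},
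\[
\lim_{n\to\infty}\ \sup_{(f,W)}\P(\nu>1)=
\begin{cases}
1-e^{-c}&\text{over non-negative or over symmetric }W,\\[2pt]
\min\{1,(e^{2c}-1)/2\}&\text{over all real }W.
\end{cases}
\]
\end{proposition}

\begin{remark}
The scale $1/n$ does not depend on self-loops. Let $\delta\le1$, and take two agents with $w_{12}=w_{21}=1+\delta$, zero diagonal, and $f_i(t)=\min\{\max\{t-\theta_i,0\},\bar u\}$. The set $P=\{x(I-W):x\in(0,\bar u)^2\}$ lies in $[-2\bar u,2\bar u]^2$ and has area at least $2\delta\bar u^2$. If $\e-\theta\in P$, there is an equilibrium with $\det F'<0$, and it is not the only one by \eqref{eq:degree} below.

Choose $M$ with $\P(|\e_1|,|\e_2|\le M)\ge1/2$, and average over $\theta\in[-M-2\bar u,M+2\bar u]^2$. Some $\theta$ gives multiplicity with probability at least $\delta\bar u^2/(2M+4\bar u)^2$. Hence $\lfloor n/2\rfloor$ disjoint pairs have $\P(\nu>1)\to1$ when $n\delta\to\infty$. \qed
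\end{remark}

\section{Conclusion}

For increasing, non-expansive and bounded interaction functions and independent absolutely continuous shocks, almost sure uniqueness at spectral radius one is the endpoint of an exact inequality. Among non-negative or symmetric networks, isolated agents are the worst case. General signed networks can be strictly worse, and can make multiplicity certain on a cube of shocks when $\delta$ is of order $1/n$. Our bounds count equilibria and do not measure the distance between them. For signed networks of finite size with uniform shocks, the worst-case probability of multiplicity is determined only up to one agent.

\appendix

\section{Preliminaries for the Proofs}

\emph{Normalization.} Let $\ell_i=\inf f_i$. Then $x-\ell$ is an equilibrium, at the same shock, for the functions $t\mapsto f_j(t+(\ell W)_j)-\ell_j$ exactly when $x$ is an equilibrium for $f$. So in proving bounds we may assume that $f_i$ takes values in $[0,u_i]$.

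\emph{Area formula.} A Lipschitz map $H\colon\R^n\to\R^n$ is differentiable almost everywhere and maps null sets to null sets. For Borel $Z\subset\R^n$ and Borel $h\ge0$,
\begin{equation}\label{eq:area}
\int_Z h(H(z))\,|\det H'(z)|\de z=\int_{\R^n}h(w)\,\#\bigl(Z\cap H^{-1}(w)\bigr)\de w
\end{equation}
\citep[Chapter 3]{eg}. Derivatives act on row vectors, so $F'(z)=I-DW$ with $D=\diag f'(z)$.

\emph{Degree.} Call $\e$ regular if $F$ has an invertible derivative at every point of $F^{-1}(\e)$. By \eqref{eq:area}, almost every $\e$ is regular. Since $F(z)-z$ is bounded, $F^{-1}(\e)$ is compact, and the Brouwer degree of $F$ at $\e$ on a large ball is one. For regular $\e$ the set $F^{-1}(\e)$ is therefore finite, and
\begin{equation}\label{eq:degree}
\sum_{z\in F^{-1}(\e)}\sgn\det F'(z)=1.
\end{equation}
In particular, $\nu$ is odd almost everywhere.

\emph{Minors.} For any square matrix $A$ and vector $h$,
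\begin{equation}\label{eq:expand}
\det(A_S+\diag h_S)=\sum_{T\subset S}\det(A_{S\setminus T})\prod_{i\in T}h_i,
\end{equation}
where the empty determinant is one. The next fact is classical \citep{fp}.

\begin{lemma}\label{lm:minor}
We have $\rho(W)\le1+\delta$ if and only if all principal minors of $A=(1+\delta)I-W$ are non-negative. In that case $\det(A_S+\diag h_S)>0$ whenever $h_i>0$ for all $i\in S$.
\end{lemma}

\begin{proof}
If $\rho(W)\le1+\delta$, the monic polynomial $\det(tI-W_S)$ has no root in $(1+\delta,\infty)$, so it is non-negative at $1+\delta$. If the minors are non-negative, \eqref{eq:expand} gives the last assertion. Taking $h$ constant then excludes real eigenvalues of $W_S$ above $1+\delta$.
\end{proof}

\section{Proofs in Section \ref{sec:unique}}

\begin{lemma}\label{lm:compare}
Let each $f_i$ be increasing and non-expansive, and let $W\ge0$ with $r(W)<1+\delta$. Let $x$ and $x'$ be equilibria at $\e$ and $\e'$. If $\e+\delta x\le\e'+\delta x'$, then $x\le x'$.
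\end{lemma}

\begin{proof}
Let $e$ be the positive part of $x-x'$. If $e_j>0$, the assumptions on $f_j$ give
\[
e_j\le((x-x')W)_j+\e_j-\e'_j\le(eW)_j-\delta e_j.
\]
Thus $eW\ge(1+\delta)e$, and so $eW^k\ge(1+\delta)^ke$ for all $k$. Since $r(W)<1+\delta$, this forces $e=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:select} for non-negative $W$]
By the theorem of \citet{tarski}, an increasing self-map $T$ of $[0,u]$ has a least fixed point, which lies below every $x$ with $Tx\le x$. It also has a greatest fixed point, which lies above every $x$ with $Tx\ge x$. Hence there is a greatest equilibrium $\bar x(\e)$, and it is increasing in $\e$. Define the increasing map $Tx=\bar x(g(x))$ on $[0,u]$, and let $y$ be its \emph{least} fixed point.

(i) Since $y=Ty$, it is the greatest equilibrium at $g(y)$. Let $x$ be any equilibrium at $g(y)$. Then $x\le y$, and so $Tx\le y$. Because $g_i'\ge\delta$,
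\[
g(x)+\delta\,Tx\le g(x)+\delta y\le g(y)+\delta x.
\]
Now $Tx$ is an equilibrium at $g(x)$, and $x$ is an equilibrium at $g(y)$. Lemma~\ref{lm:compare} gives $Tx\le x$. Hence $y\le x$, so $x=y$.

(ii) We claim that $r_0=r((W+\Lambda)D)$ is at most one. Suppose that $r_0>1$. Take a non-zero $v\ge0$ with $v(W+\Lambda)D=r_0v$, and let $J$ be its support. For $j\in J$ we have $f_j'(z_j)>0$, and hence $y_j=f_j(z_j)>0$. So $y^t=y-tv$ lies in $[0,u]$ for small $t>0$.

Put $e^t=y-Ty^t\ge0$. Every limit point of $Ty^t$ as $t\downarrow0$ is an equilibrium at $g(y)$, so $e^t\to0$ by (i). Moreover,
\[
e^t=f(z)-f(z-k^t),\qquad k^t=e^tW+g(y)-g(y^t)\ge0,\qquad k^t\to0.
\]
Fix $\theta\in(0,1)$ with $\theta r_0>1$. For small $t$, differentiability and monotonicity of the scalar functions $f_j$ and $g_j$ give $e^t\ge\sqrt\theta\,k^tD$ and $g(y)-g(y^t)\ge\sqrt\theta\,tv\Lambda$. Therefore
\[
e^t\ge\theta\,(e^tW+tv\Lambda)D.
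\]
Let $s=\min_{j\in J}e^t_j/v_j\ge0$, so that $e^t\ge sv$. Then
\[
e^t\ge\theta\,(svW+tv\Lambda)D=\theta r_0sv+\theta(t-s)v\Lambda D.
\]
If $s<t$, the right side strictly exceeds $sv$ in every coordinate of $J$, which contradicts the definition of $s$. So $s\ge t$, that is, $Ty^t\le y^t$. This implies $y\le y^t$, which is false. The claim follows.

Thus $0\le DW\le D(W+\Lambda)$, and both matrices have spectral radius at most one. For such a matrix $B$ and $0<s<1$,
\[
\det(I-sB)=\exp\Bigl(-\sum_{k\ge1}\frac{s^k}{k}\tr B^k\Bigr).
\]
The traces increase with the entries of $B$. Letting $s\uparrow1$ proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:select} for symmetric $W$]
Define the convex conjugate $G_i(x)=\sup_{t}\{tx-\int_0^tf_i\}$. It is lower semicontinuous and infinite outside $[0,u_i]$. A number $t$ is a subgradient of $G_i$ at $x$ exactly when $x=f_i(t)$, and then $t$ attains the supremum. Since $f_i$ is non-expansive, evaluating the expression that defines $G_i(x')$ at $t+x'-x$ gives
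\begin{equation}\label{eq:strong}
G_i(x')\ge G_i(x)+t(x'-x)+\tfrac12(x'-x)^2\qquad\text{when }x=f_i(t).
\end{equation}
Let $y$ minimize
\[
V(x)=\sum_iG_i(x_i)-\tfrac12xWx^\top-\sum_i\int_0^{x_i}g_i
\]
over $[0,u]$. By the first-order condition, $z=yW+g(y)$ is a subgradient of $\sum_iG_i$ at $y$. So $y=f(z)$ is an equilibrium at $g(y)$.

(i) Let $x$ be an equilibrium at $g(y)$, and put $e=y-x$. Apply \eqref{eq:strong} with $t=(xW+g(y))_i$ and $x'=y_i$. We obtain
\begin{align*}
0\ge V(y)-V(x)&\ge\tfrac12\|e\|^2-\tfrac12eWe^\top+\sum_i\int_{x_i}^{y_i}\bigl(g_i(y_i)-g_i(s)\bigr)\de s\\
&\ge\tfrac12\bigl(1+\delta-\rho(W)\bigr)\|e\|^2.
\end{align*}
Hence $e=0$.

(ii) For $v\in\R^n$, let $y^t=f(z+tv)=y+tvD+o(t)$. Then
\[
G_i(y^t_i)-G_i(y_i)-z_i(y^t_i-y_i)=\int_{z_i}^{z_i+tv_i}\bigl(y_i^t-f_i(s)\bigr)\de s=\tfrac12t^2f_i'(z_i)v_i^2+o(t^2).
\]
Consequently
\[
0\le V(y^t)-V(y)=\tfrac12t^2\,v\bigl(D-D(W+\Lambda)D\bigr)v^\top+o(t^2).
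\]
It follows that $I-D^{1/2}(W+\Lambda)D^{1/2}$ is positive semidefinite. Its determinant is non-negative, and does not fall when the positive semidefinite matrix $D^{1/2}\Lambda D^{1/2}$ is added. This is (ii), because $\det(I-D^{1/2}BD^{1/2})=\det(I-DB)$ for every $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:unique}]
The matrix in Example~\ref{ex:iso} is both non-negative and symmetric, so sharpness follows from that example. We prove \eqref{eq:main}. By continuity of $q_i$, we may increase $\delta$ slightly and assume that $\rho(W)<1+\delta$. We may also assume that $q_i(\delta u_i)<1$ for all $i$.

\emph{Step 1: truncating the densities.} Since $\lambda\{\varphi_i>0\}>\delta u_i$, there is $b_i\in(0,\infty)$ with
\[
\lambda\{\varphi_i>b_i\}\le\delta u_i\le\lambda\{\varphi_i\ge b_i\}.
\]
Choose $E_i$ between these two sets with $\lambda(E_i)=\delta u_i$. Let $\psi_i=\min\{\varphi_i,b_i\}$ and $m_i=\int\psi_i$. Then
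\[
m_i-\delta u_ib_i=\P(\e_i\notin E_i)\ge1-q_i(\delta u_i)>0.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\int_{\{\nu=1\}}\prod_i\psi_i(\e_i)\de\e\ \ge\ \prod_i(m_i-\delta u_ib_i).
\end{equation}
Convolution with a narrow normal density preserves the mass $m_i$ and the bound $\psi_i\le b_i$, and changes $\psi_i$ arbitrarily little in $L^1$. So in \eqref{eq:goal} we may assume that each $\psi_i$ is continuous and strictly positive. Then $\Psi_i(t)=\int_{-\infty}^t\psi_i$ is a Lipschitz $C^1$ diffeomorphism from $\R$ onto $(0,m_i)$.

\emph{Step 2: covering a box.} Define the box $C=\prod_i(0,m_i-\delta u_ib_i)$ and the Lipschitz map
\[
K(z)=\Psi(F(z))-\delta\,b\circ f(z).
\]
Wherever $f$ is differentiable,
\begin{equation}\label{eq:K}
\det K'(z)=\det\bigl(I-D(W+\Lambda)\bigr)\prod_i\psi_i(F_i(z)),\qquad\Lambda=\diag\Bigl(\frac{\delta b_i}{\psi_i(F_i(z))}\Bigr).
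\end{equation}
Let $Z$ be the Borel set of points $z$ at which $f$ is differentiable, $\nu(F(z))=1$, and
\[
|\det K'(z)|\le|\det F'(z)|\prod_i\psi_i(F_i(z)).
\]
Fix $c\in C$ and put $g_i(s)=\Psi_i^{-1}(c_i+\delta b_is)$. This function is $C^1$ near $[0,u_i]$, with $g_i'=\delta b_i/\psi_i(g_i)\ge\delta$. Take $y$ from Lemma~\ref{lm:select} and let $z=yW+g(y)$. Then $f(z)=y$, $F(z)=g(y)$ and $K(z)=c$. The matrix $\Lambda$ in \eqref{eq:K} is the one in the lemma. Hence $z\in Z$, unless $z$ belongs to the null set where $f$ is not differentiable. The image of that null set under $K$ is null. So $K(Z)$ contains almost all of $C$.

\emph{Step 3: comparing volumes.} Applying \eqref{eq:area} to $K$ and then to $F$,
\[
\lambda(C)\le\int_Z|\det K'|\le\int_Z|\det F'(z)|\prod_i\psi_i(F_i(z))\de z\le\int_{\{\nu=1\}}\prod_i\psi_i(\e_i)\de\e.
\]
The last step holds because $F$ maps $Z$ injectively into $\{\nu=1\}$. This proves \eqref{eq:goal}.
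\end{proof}

\section{Proofs in Section \ref{sec:signed}}

\begin{proof}[Proof of Proposition~\ref{pr:count}]
For each $k$, the quantity $\E\min\{\nu,k\}$ is continuous in the densities for the $L^1$ norm. By convolution, it is enough to bound $\E\nu$ when each $\varphi_i$ is continuous and $0<\varphi_i\le b_i$. Let $\Phi_i$ be the distribution function of $\e_i$. The Lipschitz map
\[
K(z)=\Phi(F(z))+2\delta\,b\circ f(z)
\]
takes values in $\prod_i(0,1+2a_i)$.

We first show that $K$ is injective. Suppose that $K(z)=K(z')$. Let $e=f(z)-f(z')$, with support $S$. For $i\in S$ we have $z_i-z'_i=p_ie_i$ with $p_i\ge1$. Since $\Phi_i$ is increasing and $b_i$-Lipschitz, we also have $F_i(z)-F_i(z')=-t_ie_i$ with $t_i\ge2\delta$. The identity $F(z)-F(z')=z-z'-eW$ now gives
\[
e_S\bigl(\diag(p_i+t_i)_{i\in S}-W_S\bigr)=0.
\]
As $p_i+t_i>1+\delta$, this matrix is invertible by Lemma~\ref{lm:minor}. Hence $e=0$. Then $F(z)=F(z')$, and so $z=z'$.

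Next, wherever $f$ is differentiable,
\[
\det K'(z)=\det(I-DW+D\Lambda)\prod_i\varphi_i(F_i(z)),
\]
where $\Lambda$ is diagonal with entries $\Lambda_i=2\delta b_i/\varphi_i(F_i(z))\ge2\delta$. Write $d_i=f_i'(z_i)$, $S=\{i:d_i>0\}$, $h_i=1/d_i-1\ge0$ for $i\in S$, and $A=(1+\delta)I-W$. Then
\begin{align*}
\det(I-DW)&=\det\bigl(A_S+\diag(h_i-\delta)\bigr)\prod_{i\in S}d_i,\\
\det(I-DW+D\Lambda)&=\det\bigl(A_S+\diag(h_i+\Lambda_i-\delta)\bigr)\prod_{i\in S}d_i.
\end{align*}
We have $|h_i-\delta|\le h_i+\Lambda_i-\delta$, and the principal minors of $A$ are non-negative. So \eqref{eq:expand} gives $|\det(I-DW)|\le\det(I-DW+D\Lambda)$. By \eqref{eq:area} and injectivity,
\[
\E\nu=\int|\det F'(z)|\prod_i\varphi_i(F_i(z))\de z\le\int|\det K'|\le\prod_i(1+2a_i).
\]
Since $\nu$ is odd almost surely, $\P(\nu>1)\le(\E\nu-1)/2$.

For sharpness, use Example~\ref{ex:iso} with $k$ copies of an interval of length $\delta u_i/k$, centered at a Lebesgue point $t_i$ of the original density $\varphi_i$. As $k\to\infty$, independence gives $\liminf\E\nu\ge\prod_i(1+2\delta u_i\varphi_i(t_i))$. Each $\varphi_i(t_i)$ can be chosen arbitrarily close to $b_i$.
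\end{proof}

The next lemma contains the main construction.

\begin{lemma}\label{lm:build}
Let $n\ge2$ and $u_i=\bar u$. Let $U$ be an open interval of length $L$, and put
\[
\mu=1+2\delta\bar u/L,\qquad k(\e)=\#\{j<n:\e_j\in U\}.
\]
Let $E\subset\R^n$ be a compact set on which no coordinate $\e_j$ with $j<n$ is an endpoint of $U$.
\begin{enumerate}
\item If $\mu^{k(\e)}>3$ on $E$, some network satisfying Assumption~\ref{as:net} has $\nu\ge3$ on $E$.
\item For every distribution of $\e$, some network satisfying Assumption~\ref{as:net} has
\[
\P(\nu\ge3)\ge\E\bigl[\mathbf 1_E(\e)\min\{1,(\mu^{k(\e)}-1)/2\}\bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A translation of the shocks can be absorbed in $f$, so let $U=(-L/2,L/2)$. Put $m=n-1$, $\kappa=L/\bar u$ and $\gamma=\kappa+\delta$. Note that $2\gamma/\kappa-1=\mu$. Choose $\eta,M>0$ such that, on $E$, we have $|\e_n|\le M$ and $\bigl||\e_j|-L/2\bigr|\ge\eta$ for $j\le m$.

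\emph{Step 1: the matrix.} Let $B_0=(1+M)/2$. For $j=1,\dots,m$, define
\[
\alpha_j=4\gamma B_{j-1}/\eta,\qquad\beta_j=\gamma/\alpha_j,\qquad B_j=B_{j-1}+\alpha_j\bar u/2.
\]
Let $B=M+2B_m$, $\alpha_n=2B/\bar u$ and $\beta_n=1$. Set
\[
w_{jj}=1+\delta,\qquad w_{ij}=\alpha_i\beta_j\sgn(i-j)\quad(i\ne j).
\]
The matrix $(1+\delta)I-W$ is a skew-symmetric matrix multiplied on both sides by positive diagonal matrices. Its principal minors are non-negative, so $\rho(W)\le1+\delta$ by Lemma~\ref{lm:minor}. If numbers $s_0,\dots,s_n$ satisfy $s_j-s_{j-1}=\alpha_jx_j$ for all $j$ and $s_n=-s_0$, then telescoping gives
\begin{equation}\label{eq:tele}
(xW)_j=(1+\delta)x_j-\beta_j(s_{j-1}+s_j).
\end{equation}

\emph{Step 2: the interaction functions.} For $j\le m$, let $f_j$ be the truncation of the identity to $[-\bar u/2,\bar u/2]$. Let $\zeta(t)\in[0,1]$ be the distance from $t$ to $2\mathbb Z$. For a phase $\theta\in[0,2)$, put
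\[
p(\tau)=\tfrac12\bigl(\tau+\zeta(\tau+\theta)\bigr),\qquad v(\tau)=\tfrac12\bigl(\tau-\zeta(\tau+\theta)\bigr).
\]
These functions are increasing, and their sum is $\tau$. Define $f_n$ by
\begin{equation}\label{eq:fn}
f_n\bigl((1+\delta)p(\tau)/\alpha_n+v(\tau)\bigr)=p(\tau)/\alpha_n\qquad(|\tau|\le B),
\end{equation}
and extend it by constants. The argument in \eqref{eq:fn} is continuous and strictly increasing in $\tau$, so $f_n$ is well defined. Its slopes are $0$ and $1/(1+\delta)$, and its total increase is at most $2B/\alpha_n=\bar u$. Thus Assumption~\ref{as:net} holds.

\emph{Step 3: reduction to one equation.} Fix $\e\in E$. Given $\tau\in\R$, let $s_0=-(\zeta(\tau+\theta)+\e_n)/2$, and define for $j=1,\dots,m$
\begin{equation}\label{eq:rec}
x_j=f_j\bigl((\e_j-2\beta_js_{j-1})/\kappa\bigr),\qquad s_j=s_{j-1}+\alpha_jx_j.
\end{equation}
Let $x_n=p(\tau)/\alpha_n$ and $s_n=s_m+p(\tau)$. By induction, $|s_j|\le B_j$ for $j\le m$. We claim that $x$ is an equilibrium whenever
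\begin{equation}\label{eq:close}
\tau=\e_n-2s_m.
\end{equation}
Indeed, \eqref{eq:close} gives $|\tau|\le B$ and $s_n=(\e_n+\zeta(\tau+\theta))/2=-s_0$, so \eqref{eq:tele} applies. For $j\le m$ it gives
\[
(xW+\e)_j=x_j+(\e_j-2\beta_js_{j-1}-\kappa x_j).
\]
By \eqref{eq:rec}, the term in parentheses is zero if $|x_j|<\bar u/2$, non-negative if $x_j=\bar u/2$, and non-positive if $x_j=-\bar u/2$. In each case $f_j((xW+\e)_j)=x_j$. For the last agent,
\[
(xW+\e)_n=(1+\delta)x_n-s_m-s_n+\e_n=(1+\delta)x_n+v(\tau),
\]
and \eqref{eq:fn} proves the claim. Since $2s_m=\sum_{j\le m}\alpha_jx_j-\alpha_nx_n$, the equilibrium $x$ determines $\tau$. Distinct solutions of \eqref{eq:close} thus give distinct equilibria.

\emph{Step 4: counting solutions.} We have $|2\beta_js_{j-1}|\le\eta/2$. So the truncation in \eqref{eq:rec} binds exactly when $\e_j\notin U$, whatever $\tau$ is. Therefore
\[
s_j=\begin{cases}-\mu s_{j-1}+\alpha_j\e_j/\kappa&\text{if }\e_j\in U,\\
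s_{j-1}+\alpha_j\bar u\sgn(\e_j)/2&\text{otherwise.}\end{cases}
\]
It follows that $s_m=\Gamma s_0+\xi$, where $\Gamma=(-\mu)^{k(\e)}$ and $\xi$ is a continuous function of $\e\in E$ that does not depend on $\tau$ or $\theta$. With $t=\tau+\theta$ and $\omega=(1+\Gamma)\e_n-2\xi$, equation \eqref{eq:close} becomes
\[
H(t):=t-\Gamma\zeta(t)=\theta+\omega.
\]
The function $H$ is continuous and satisfies $H(t+2)=H(t)+2$. If $|\Gamma|>1$, it falls by $|\Gamma|-1$ on every second unit interval. So there is an open interval $J$ of length $|\Gamma|-1$, depending only on $\Gamma$, such that $H$ takes each value in $J+2\mathbb Z$ at least three times.

If $|\Gamma|>3$, then $J+2\mathbb Z=\R$, which proves (i). In general, $\theta+\omega\in J+2\mathbb Z$ for a fraction $\min\{1,(|\Gamma|-1)/2\}$ of the phases $\theta\in[0,2)$, where $J$ is empty if $|\Gamma|=1$. By Fubini's theorem, some phase satisfies (ii).
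\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sure}]
The upper bound in (ii) is Proposition~\ref{pr:count} with $b_i=1/L$, and it implies the second assertion of (i). For the remaining assertions, apply Lemma~\ref{lm:build} with $E=Q$ and $U=(-L'/2,L'/2)$, where $L'>L$. Then $k(\e)=n-1$ on $Q$, and $\mu\uparrow1+2a$ as $L'\downarrow L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:one}]
Let $m=n-1$. The hypotheses imply $m\ge4$. Choose $\eta\in(0,1)$ such that $\Gamma=(1+a/(1+\eta))^m>8$. Put $\chi=\eta/4$ and $M=\frac34\chi^{1-m}$. For $L\le\min\{1/2,\chi/M\}$, let $\kappa=(1+\eta)L\le1$ and $\gamma=\kappa+\delta$. Then $\gamma/\kappa\le2$ and $(\gamma/\kappa)^m=\Gamma$. Let all weights be zero except
\begin{gather*}
w_{jj}=1-\kappa\quad(j\le m),\qquad w_{j-1,j}=\chi\gamma\quad(2\le j\le m),\\
w_{mn}=1,\qquad w_{n1}=M\gamma,\qquad w_{m1}=-M\gamma/3.
\end{gather*}
The positive vector $v=(1,\chi,\dots,\chi^{m-1},\chi^{m-1})$ satisfies $v|W|\le(1+\delta)v$. Hence $\rho(W)\le r(|W|)\le1+\delta$.

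For $j\le m$, let $f_j$ be the truncation of the identity to $[-1/2,1/2]$. Let $\sigma$ be the continuous $L$-periodic function with $\sigma(0)=0$, slope $2/3$ on $(0,L/3)$ and slope $-1/3$ on $(L/3,L)$. Thus $0\le\sigma\le2L/9$. Let $f_n(\tau)=\tau/3+\sigma(\tau)$ on $[-1,1]$, extended by constants. It has slopes $0$ and $1$, and its total increase is at most one.

Fix $\e\in[-L/2,L/2]^n$. Given $\tau\in\R$, define
\[
x_1=\frac{\e_1+M\gamma(\sigma(\tau)+\e_n/3)}{\kappa},\qquad x_j=\frac{\e_j+\chi\gamma x_{j-1}}{\kappa}\quad(2\le j\le m).
\]
We have $|\e_j|/\kappa\le1/2-\chi$ and $M|\sigma(\tau)+\e_n/3|\le\chi/2$. By induction, $|x_j|\le1/2$ for $j\le m$.

Suppose that $\tau=x_m+\e_n$, and put $x_n=f_n(\tau)$. Then $|\tau|\le1$, so $x_n-x_m/3=\sigma(\tau)+\e_n/3$. Hence $(xW+\e)_j=x_j$ for $j\le m$ and $(xW+\e)_n=\tau$. So $x$ is an equilibrium, and it determines $\tau$.

The equation $\tau=x_m+\e_n$ has the form $H(\tau)=\omega$, where $H(\tau)=\tau-\frac34\Gamma\sigma(\tau)$ and $\omega$ depends only on $\e$. We have $H(\tau+L)=H(\tau)+L$, and $H$ falls by $(\Gamma/2-1)L/3>L$ on $[0,L/3]$. Therefore $H$ takes every real value at least three times.
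\end{proof}

\section{Proofs in Section \ref{sec:large}}

\begin{proof}[Proof of Proposition~\ref{pr:large}]
The suprema increase with $\delta$, so the case $c=\infty$ follows from the case $c<\infty$. Let $c<\infty$, and let $q$ be the common modulus of the shocks. We have $q(t)\le bt$, and Lebesgue's differentiation theorem gives $q(t)/t\to b$ as $t\downarrow0$. So $(1-q(\delta_n\bar u))^n\to e^{-c}$, and Proposition~\ref{pr:unique} gives the first limit.

For real $W$, Proposition~\ref{pr:count} bounds the limit superior by $\min\{1,(e^{2c}-1)/2\}$. Conversely, fix an open interval $U$ of length $L$, and let $p=\P(\e_1\in U)$. For each $n$, the compact set in Lemma~\ref{lm:build} can be chosen with probability at least $1-1/n$. By the law of large numbers, $k(\e)/n\to p$ in probability. Hence $\mu^{k(\e)}\to e^{2cp/(Lb)}$ in probability. Lemma~\ref{lm:build}(ii) and bounded convergence show that the limit inferior is at least $\min\{1,(e^{2cp/(Lb)}-1)/2\}$. The supremum of $p/L$ over intervals is $b$, which completes the proof.
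\end{proof}

\begin{thebibliography}{99}

\bibitem[Acemoglu et~al.(2016)]{aot}
\textsc{Acemoglu, D., A.~Ozdaglar, and A.~Tahbaz-Salehi} (2016): ``Networks, shocks, and systemic risk,'' in \emph{The Oxford Handbook of the Economics of Networks}, Oxford University Press.

\bibitem[Amini and Wu(2026)]{aw}
\textsc{Amini, H. and Z.~Wu} (2026): ``Local weak limits for equilibrium and risk in economic networks,'' arXiv:2609.27107.

\bibitem[Bang(1951)]{bang}
\textsc{Bang, T.} (1951): ``A solution of the `plank problem','' \emph{Proceedings of the American Mathematical Society}, 2, 990--993.

\bibitem[Ben~Arous et~al.(2020)]{bfk}
\textsc{Ben Arous, G., Y.~V. Fyodorov, and B.~A. Khoruzhenko} (2020): ``Counting equilibria of large complex systems by instability index,'' arXiv:2008.00690.

\bibitem[Bramoull\'e et~al.(2014)]{bkd}
\textsc{Bramoull\'e, Y., R.~Kranton, and M.~D'Amours} (2014): ``Strategic interaction and networks,'' \emph{American Economic Review}, 104, 898--930.

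\bibitem[Caffarelli and Cabr\'e(1995)]{cc}
\textsc{Caffarelli, L.~A. and X.~Cabr\'e} (1995): \emph{Fully Nonlinear Elliptic Equations}, American Mathematical Society.

\bibitem[Dierker(1972)]{dierker}
\textsc{Dierker, E.} (1972): ``Two remarks on the number of equilibria of an economy,'' \emph{Econometrica}, 40, 951--953.

\bibitem[Evans and Gariepy(1992)]{eg}
\textsc{Evans, L.~C. and R.~F. Gariepy} (1992): \emph{Measure Theory and Fine Properties of Functions}, CRC Press.

\bibitem[Faber and Harris(2026)]{fh}
\textsc{Faber, V. and D.~G. Harris} (2026): ``The singleton hypergraph is extremal for the Isolation Lemma,'' arXiv:2607.06171.

\bibitem[Fiedler and Pt\'ak(1966)]{fp}
\textsc{Fiedler, M. and V.~Pt\'ak} (1966): ``Some generalizations of positive definiteness and monotonicity,'' \emph{Numerische Mathematik}, 9, 163--172.

\bibitem[Frankel et~al.(2003)]{fmp}
\textsc{Frankel, D.~M., S.~Morris, and A.~Pauzner} (2003): ``Equilibrium selection in global games with strategic complementarities,'' \emph{Journal of Economic Theory}, 108, 1--44.

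\bibitem[Glasserman and Young(2015)]{gy}
\textsc{Glasserman, P. and H.~P. Young} (2015): ``How likely is contagion in financial networks?'' \emph{Journal of Banking \& Finance}, 50, 383--399.

\bibitem[Herrendorf et~al.(2000)]{hvw}
\textsc{Herrendorf, B., \'A.~Valentinyi, and R.~Waldmann} (2000): ``Ruling out multiplicity and indeterminacy: The role of heterogeneity,'' \emph{Review of Economic Studies}, 67, 295--307.

\bibitem[Massai et~al.(2022)]{mcf}
\textsc{Massai, L., G.~Como, and F.~Fagnani} (2022): ``Equilibria and systemic risk in saturated networks,'' \emph{Mathematics of Operations Research}, 47, 1781--1801.

\bibitem[Morris and Shin(2003)]{ms}
\textsc{Morris, S. and H.~S. Shin} (2003): ``Heterogeneity and uniqueness in interaction games,'' Cowles Foundation Discussion Paper 1402.

\bibitem[Mulmuley et~al.(1987)]{mvv}
\textsc{Mulmuley, K., U.~V. Vazirani, and V.~V. Vazirani} (1987): ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, 7, 105--113.

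\bibitem[Naghizadeh and Liu(2016)]{nl}
\textsc{Naghizadeh, P. and M.~Liu} (2016): ``Provision of public goods on networks: On existence, uniqueness, and centralities,'' arXiv:1604.08910.

\bibitem[Parise and Ozdaglar(2019)]{po}
\textsc{Parise, F. and A.~Ozdaglar} (2019): ``A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis,'' \emph{Games and Economic Behavior}, 114, 47--82.

\bibitem[Roukny et~al.(2018)]{rbs}
\textsc{Roukny, T., S.~Battiston, and J.~E. Stiglitz} (2018): ``Interconnectedness as a source of uncertainty in systemic risk,'' \emph{Journal of Financial Stability}, 35, 93--106.

\bibitem[Tarski(1955)]{tarski}
\textsc{Tarski, A.} (1955): ``A lattice-theoretical fixpoint theorem and its applications,'' \emph{Pacific Journal of Mathematics}, 5, 285--309.

\bibitem[Ta-Shma(2015)]{tashma}
\textsc{Ta-Shma, N.} (2015): ``A simple proof of the Isolation Lemma,'' Electronic Colloquium on Computational Complexity, TR15-080.

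\bibitem[Yeh(2022)]{yeh}
\textsc{Yeh, C.-H.} (2022): ``Uniqueness of equilibria in interactive networks,'' arXiv preprint, June 2022.

\end{thebibliography}

\end{document}
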